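# The Length of the Homotopy Path in Unconstrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The homotopy $(1-s)(x-z)+s\nabla f(x)$ is studied for smooth functions on $R^n$, $n\ge2$, which satisfy $x^T\nabla f(x)\ge\|x\|^2$ and whose Hessian eigenvalues lie in $[-\ell,L]$, where $L>1$ and $0<\ell\le L$. The gradient method minimizes such functions at a rate independent of $n$. For a starting point $z$ uniform in the unit ball, we show that the worst-case mean length of the homotopy path is $\beta^n/n$, up to factors depending only on $\ell$ and $L$, where $\beta=1+2\ell(L-1)/(L+\ell)$. In each dimension a single function forces a length of at least this order times $\|z\|$ for every $\|z\|\ge1$. A second example has a Hessian Lipschitz constant independent of $n$. For starting points in a half-infinite box, it forces exponentially many steps on any polygon that follows the homotopy to a small fixed tolerance in the maximum norm.

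## 1. Introduction

We study how far one must travel to minimize a function $f$ on $R^n$ along a homotopy path. Avriel and Dauer [3] connected the gradient $F$ of $f$ to a starting point $z$ through

$$H(s,x)=(1-s)(x-z)+sF(x),\qquad 0\le s\le1. \tag{1.1}$$

Assuming $H_x$ to be nonsingular along the curve $H=0$, they described this curve by a differential equation, which led them to the iteration

$$x^{k+1}=x^k-\alpha_k[(1-\lambda_k)I+\lambda_kF_x(x^k)]^{-1}F(x^k). \tag{1.2}$$

Nonsingularity can be dispensed with if the curve may turn back in $s$. Chow, Mallet-Paret and Yorke [6] showed that, under a boundedness condition, it then reaches a zero of $F$ for almost every $z$ (see Watson [15] for applications to optimization). Our purpose is to determine the cost of this extension.

In Section 2 we define the path length $\Lambda_f(z)$ for the class $\mathcal F_n$ of $C^\infty$ functions satisfying

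$$-\ell I\preceq F_x(x)\preceq LI,\qquad x^TF(x)\ge\|x\|^2\qquad\text{for all }x\in R^n. \tag{1.3}$$

Throughout, $n\ge2$, $L>1$ and $0<\ell\le L$. The second condition is the restricted secant inequality [16], normalized so that the minimizer is $0$ and the constant is $1$. Put

$$\beta=1+\frac{2\ell(L-1)}{L+\ell},\qquad T_n=\frac{\beta^n-1}{n(\beta-1)}. \tag{1.4}$$

Section 3 shows that, for every $f\in\mathcal F_n$, the mean of $\Lambda_f$ over the ball $\|z\|\le R$ is at most $(L\beta/\ell)\,T_nR$. In Section 4 we construct $f\in\mathcal F_n$ with

$$\Lambda_f(z)\ge\frac{\ell}{1+\ell}\,T_n\|z\|\qquad\text{for every }\|z\|\ge1. \tag{1.5}$$

Thus the dependence on $n$ is determined up to a constant factor. Since $\beta>1$, any amount of negative curvature permits exponential growth. If $\ell=L$, the base is $L$ itself.

The paths in Section 4 are long because of very small oscillations. Section 5 gives an example with large oscillations and a dimension-free bound on the third derivative. It yields an exponential lower bound on the number of steps in approximate path following, for a smaller set of starting points.

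Exponential worst-case examples for piecewise linear homotopy algorithms were given by Todd [14]. Hirsch, Papadimitriou and Vavasis [10] proved exponential query bounds for fixed points. Goldberg, Papadimitriou and Savani [8] constructed fixed point homotopies with exponentially many reversals and proved that their endpoints are PSPACE-hard to find. These results concern general maps, and no exponential query bound can hold for minimization in $\mathcal F_n$. For (1.1) itself, Bolte and Pauwels [5] gave a convex function on the plane whose path from one particular point has infinite length. In contrast, gradient flow paths have dimension-free length bounds under conditions implied by (1.3); see Gupta, Balakrishnan and Ramdas [9].

The closest average-case work is that of Renegar [13], who bounded the expected number of pivots per unit length of path, and of Attias et al. [1], who obtained exponential upper bounds for path following after a random perturbation of the map. Averaging over level sets, as in Section 3, is a familiar device. We know of no earlier result that determines the base of the exponential, or that gives an exponential lower bound for all starting points outside a ball.

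## 2. The homotopy path

Norms are Euclidean unless marked otherwise. Let $f\in\mathcal F_n$. By (1.3), the origin is the only zero of $F$, and $\|x\|\le\|F(x)\|\le L\|x\|$. Iteration (1.2) with $\lambda_k=0$ and $\alpha_k=L^{-2}$ therefore satisfies $\|x^{k+1}\|^2\le(1-L^{-2})\|x^k\|^2$.

A *path from $z$* is a continuous curve $(s(t),x(t))$ in $[0,1]\times R^n$ that joins $(0,z)$ to $(1,0)$ and on which $H=0$. Its *length* is the length of $x(\cdot)$. We let $\Lambda_f(z)$ be the infimum of these lengths, with $\inf\emptyset=+\infty$.

For $z\ne0$, a zero of $H$ satisfies $s=\|x-z\|/(\|x-z\|+\|F(x)\|)$, so $s$ is a continuous function of $x$ and $z$. The Arzelà–Ascoli theorem then shows that $\Lambda_f$ is lower semicontinuous on $z\neq0$, hence measurable. Multiplying $f$ by a positive constant only reparametrizes $s$ and does not change $\Lambda_f$.

For $s<1$ the equation $H=0$ can be written

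$$Z(s,x):=x+\frac{s}{1-s}F(x)=z. \tag{2.1}$$

**Proposition 2.1.** *Let $f\in\mathcal F_n$. Every zero of $H$ satisfies*

$$\|x\|\le(1-s)\|z\|. \tag{2.2}$$

*For almost every $z$, the component of $Z^{-1}(z)\subset[0,1)\times R^n$ containing $(0,z)$ is a smooth arc tending to $(1,0)$, and its length is $\Lambda_f(z)$.*

*Proof.* Inequality (2.2) follows from $0=x^TH\ge\|x\|^2-(1-s)\|x\|\|z\|$.

By Sard's theorem, almost every $z$ is a regular value of $Z$. Since $Z(0,x)=x$, the set $Z^{-1}(z)$ is then a one-dimensional manifold with the single boundary point $(0,z)$. The component of this point is a half-open arc which leaves every compact subset of $[0,1)\times R^n$. By (2.2) it tends to $(1,0)$. Its closure is therefore a path, and every path from $z$ covers it. □

*Remark.* A quantitative form of the hypothesis in [3] gives a bound free of $n$. On the curve, $H_s=F(x)/(1-s)$ has norm at most $L\|z\|$. So if $\|H_x^{-1}\|\le\gamma$ along the curve, its length is at most $\gamma L\|z\|$.

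## 3. An upper bound on the mean length

Let $B$ be the ball $\|z\|\le R$ and $|B|$ its volume. For $0\le s<1$ write

$$M=(1-s)I+sF_x(x),\qquad D_s=\{x:Z(s,x)\in B\},$$

and let $\operatorname{adj}M$ denote the adjugate of $M$.

**Proposition 3.1.** *If $f\in\mathcal F_n$, then*

$$\int_{D_s}\|\operatorname{adj}M\|\,dx\le\frac\beta\ell\,|B|\,(1-s)^n(1-s+s\beta)^{n-1}.$$

*Proof.* Let $a=(L-\ell)/(L+\ell)$ and $b=2L\ell/(L+\ell)$. Then $0\le a<1$ and $a+b=\beta$. The affine function $at+b$ agrees with $|t|$ at $-\ell$ and at $L$. Hence $at+b\ge\max\{|t|,\ell\}$ on $[-\ell,L]$, and in particular $\beta\ge\ell$.

Set $N=(1-s)I+s(aF_x+bI)$. Each eigenvalue of $N$ is at least $1-s+s\ell$, and is at least the absolute value of the corresponding eigenvalue of $M$. Consequently

$$\|\operatorname{adj}M\|\le\frac{\det N}{1-s+s\ell}\le\frac\beta\ell\cdot\frac{\det N}{1-s+s\beta}. \tag{3.1}$$

The matrix $N$ is the derivative of $W(x)=(1-s)x+s(aF(x)+bx)$. Since $N$ is positive definite everywhere, $W$ is injective and $\int_{D_s}\det N\,dx=|W(D_s)|$. By (2.1),

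$$W(x)=a(1-s)Z(s,x)+[(1-a)(1-s)+sb]\,x.$$

Both coefficients are nonnegative, so (2.2) gives $\|W\|\le(1-s)(1-s+s\beta)R$ on $D_s$. Thus $|W(D_s)|\le|B|(1-s)^n(1-s+s\beta)^n$, and (3.1) finishes the proof. □

**Theorem 3.2.** *For every $f\in\mathcal F_n$ and $R>0$,*

$$\frac1{|B|}\int_B\Lambda_f(z)\,dz\le\frac{L\beta}{\ell}\,T_nR.$$

*Proof.* The vector $v=(\det Z_x,\,-\operatorname{adj}(Z_x)Z_s)$ lies in the kernel of $DZ=[Z_s,Z_x]$. Up to sign its entries are the maximal minors of $DZ$, so $\|v\|^2=\det(DZ\,DZ^T)$. The coarea formula [7] states that, for Borel $u\ge0$,

$$\int\Big(\int_{Z^{-1}(z)}u\,d\mathcal H^1\Big)dz=\iint u\,\|v\|\,dx\,ds.$$

Take $u=\|\operatorname{adj}(Z_x)Z_s\|/\|v\|$ where $Z\in B$ and $v\ne0$, and $u=0$ elsewhere. For a regular value $z\in B$, the inner integral is the total length, measured in $x$, of $Z^{-1}(z)$. By Proposition 2.1 it is at least $\Lambda_f(z)$. As $Z_x=M/(1-s)$ and $Z_s=F/(1-s)^2$, we obtain

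$$\int_B\Lambda_f\,dz\le\int_0^1\int_{D_s}\frac{\|\operatorname{adj}M\|\,\|F\|}{(1-s)^{n+1}}\,dx\,ds.$$

On $D_s$ we have $\|F\|\le L(1-s)R$. Now apply Proposition 3.1 and the identity $\int_0^1(1-s+s\beta)^{n-1}ds=T_n$. □

## 4. A matching lower bound

The preceding proof counts the whole zero set, including closed loops that the path never visits. To attain the bound we first build a small cell containing many zeros, nearly all of which lie on one arc. We then arrange copies of the cell so that no path can avoid them. In this section $n$ is fixed, and constants in $O(\cdot)$ may depend on it.

Define

$$\omega(s)=1+\frac{2(L-1)}{L+\ell}\max\{0,(1+\ell)s-1\},\qquad J=\int_0^1\omega(s)^{n-1}ds=\frac{1+\ell T_n}{1+\ell}.$$

Let $Q=[-1,1]^n$, and write $y'=(y_2,\dots,y_n)$ for any $y\in R^n$. Given a smooth $\phi$ supported in the interior of $Q$, put

$$G_s(y)=(y+s\nabla\phi(y))'.$$

For $\rho\ge0$ and $\zeta=(\zeta_2,\dots,\zeta_n)$, consider the continuous curves in $Q$ that join the faces $y_1=1$ and $y_1=-1$ and satisfy $\|G_s(y)-\zeta\|\le\rho$. Let $\Gamma_\rho(s,\zeta)$ be the infimum of their lengths. By the Arzelà–Ascoli theorem, $\Gamma$ is lower semicontinuous in $(\rho,s,\zeta)$.

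The cell combines two known ideas. One is rapid oscillation between extreme derivative values, as in the laminates of Ball and James [4]. The other is that the equilibria of a Frenkel–Kontorova chain can be generated by a recursion along the chain [2].

**Proposition 4.1.** *Let $0<\epsilon<1/3$. There are $\kappa\in(0,\epsilon)$ and $\phi$ as above such that*

*(i) $\|\nabla\phi\|\le\kappa$, and the eigenvalues of $I+\nabla^2\phi$ lie in a compact subset of $(-\ell,L)$;*

*(ii) with $U=(-1+2\kappa,1-2\kappa)^{n-1}$,*

$$\int_0^1\int_U\Gamma_0(s,\zeta)\,d\zeta\,ds>(1-\epsilon)2^nJ.$$

*Proof.* Let $h$ be the 1-periodic step function equal to $L-1$ on a fraction $(1+\ell)/(L+\ell)$ of its period and to $-\ell-1$ on the rest. It has mean zero, and $\int_0^1|1+sh|=\omega(s)$. Mollify $h$, multiply by a number slightly less than one, and integrate twice. This gives a smooth 1-periodic $\psi$ with $-\ell<1+\psi''<L$ for which

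$$\omega_\psi(s)=\int_0^1|1+s\psi''(t)|\,dt$$

is as close to $\omega(s)$ as we wish, uniformly on $[0,1]$.

Take a smooth $\chi$ with values in $[0,1]$, supported in the interior of $Q$ and equal to $1$ on $(1-\kappa)Q$. Set

$$\phi(y)=\chi(y)\Big[\delta\sum_{i=1}^{n-1}y_iy_{i+1}+K^{-2}\sum_{i=2}^n\psi(Ky_i)\Big].$$

We will choose $\psi$, $\kappa$ and $\chi$ first, then $\delta>0$ small, and finally $K$ large. We have $\nabla\phi=O(\delta+1/K)$ and

$$\nabla^2\phi=\chi\operatorname{diag}(0,\psi''(Ky_2),\dots,\psi''(Ky_n))+O(\delta+1/K),$$

which gives (i).

Fix $s\in[\kappa,1]$ and $\zeta\in U$. We claim that every curve admitted in the definition of $\Gamma_0(s,\zeta)$ visits *all* solutions of $G_s(y)=\zeta$ with $|y_1|\le1-2\kappa$.

By (i), every solution has $|y_i|\le1-\kappa$ for $i\ge2$. The curve therefore contains an arc in $(1-\kappa)Q$ running from $y_1=1-\kappa$ to $y_1=-1+\kappa$. In this smaller cube the equations are

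$$y_i+sK^{-1}\psi'(Ky_i)+s\delta(y_{i-1}+y_{i+1})=\zeta_i,\qquad i=2,\dots,n, \tag{4.1}$$

with $y_{n+1}=0$. Given $y_n=t$, they determine $y_{n-1},\dots,y_1$ in turn. So the solutions of (4.1) in $R^n$ form a single curve $Y(t)$, $t\in R$.

Let $\bar Y(t)$ be the solution obtained when the terms in $\psi'$ are deleted. It is affine in $t$. The difference $\Delta=Y-\bar Y$ satisfies $\Delta_{n+1}=\Delta_n=0$ and

$$\Delta_{i-1}=-\frac{\Delta_i}{s\delta}-\Delta_{i+1}-\frac{\psi'(KY_i)}{K\delta}.$$

For large $K$, therefore, $|\Delta_1|\le\kappa/2$ for all $t$, all $\zeta$ and all $s\in[\kappa,1]$.

The values of $y_n$ on our arc form an interval $\mathcal I$, and the arc has image $Y(\mathcal I)$. Its endpoints show that $\bar Y_1(\mathcal I)$ contains $[-1+3\kappa/2,\,1-3\kappa/2]$. In particular the affine function $\bar Y_1$ is injective. If $|Y_1(t)|\le1-2\kappa$, then $|\bar Y_1(t)|\le1-3\kappa/2$, whence $t\in\mathcal I$. This proves the claim.

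By Banach's indicatrix theorem [7], the total variation of a continuous real function is the integral over $u$ of the number of times it takes the value $u$. Applying this to $y_1$ gives

$$\Gamma_0(s,\zeta)\ge\int_{|u|\le1-2\kappa}\#\{y':G_s(u,y')=\zeta\}\,du.$$

The map $G_s(u,\cdot)$ sends $V=(-1+3\kappa,1-3\kappa)^{n-1}$ into $U$. The area formula [7] thus yields

$$\int_U\#\{y':G_s(u,y')=\zeta\}\,d\zeta\ge\int_V|\det\partial_{y'}G_s(u,y')|\,dy'.$$

By (4.1) the determinant is $\prod_{i\ge2}(1+s\psi''(Ky_i))+O(\delta)$. Hence, uniformly for $s\in[\kappa,1]$,

$$\int_U\Gamma_0(s,\zeta)\,d\zeta\ge2^n(1-3\kappa)^n\omega_\psi(s)^{n-1}-O(\delta+1/K),$$

where the implied constant does not depend on $\delta$ or $K$. Integrating over $s$ and choosing the parameters in the stated order gives (ii). □

**Proposition 4.2.** *For this $\phi$ there are $\rho>0$ and a Lipschitz function $w\ge0$, compactly supported in $(0,1)\times U$, such that $w\le\Gamma_\rho$ and $\iint w>(1-\epsilon)2^nJ$.*

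*Proof.* By monotonicity and lower semicontinuity, $\Gamma_\rho$ increases to $\Gamma_0$ as $\rho\downarrow0$. Monotone convergence shows that (ii) holds with $\Gamma_\rho$ in place of $\Gamma_0$ for some $\rho>0$. A nonnegative lower semicontinuous function on an open set is an increasing limit of nonnegative Lipschitz functions of compact support. A second application of monotone convergence provides $w$. □

We can now assemble the cells.

**Theorem 4.3.** *For every $n\ge2$ there is $f\in\mathcal F_n$ such that*

$$\Lambda_f(z)\ge\frac{\ell}{1+\ell}\,T_n\|z\|\qquad\text{whenever }\|z\|\ge1.$$

*Proof.* Choose $\epsilon>0$ with $(1-3\epsilon)J>\ell T_n/(1+\ell)$, and fix $\kappa,\phi,\rho,w$ from Propositions 4.1 and 4.2. Extend $w$ by zero, and take $\sigma>0$ such that $w$ vanishes unless $\sigma\le s\le1-\sigma$. Let $m$ be a large integer and put

$$\eta=\frac1{2(1+\kappa)m}.$$

All asymptotic notation below refers to $m\to\infty$ and is uniform in $z$.

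*The function.* Let $\Omega$ be the area of the unit sphere and $e_1$ the first unit vector. There are orthogonal matrices $O_1,\dots,O_k$ such that the cubes $O_i(e_1+\eta Q)$ are disjoint and

$$k(2\eta)^{n-1}\ge(1-o(1))\,\Omega. \tag{4.2}$$

To see this, take a small $\gamma>0$ and cover all but a fraction $\gamma$ of the sphere by finitely many disjoint closed caps of angular radius at most $\gamma^2$. In the tangent plane at the center of each cap, draw a square grid of spacing $2(1+\gamma)\eta$. Center a cube at each point of the cap that projects onto a grid point, with its first axis radial and its other axes within $O(\gamma^2)$ of the grid directions. For small $\eta$ these cubes are disjoint, and $k(2\eta)^{n-1}\ge(1-O(\gamma))\Omega$. As $\gamma$ is arbitrary, (4.2) follows.

Let $P_j$, $j\in\mathbb Z$, be orthogonal matrices with $P_{j+m}=P_j$, to be chosen later. Put $r_j=\exp(j/m)$, and let the cell $C_{ij}$ be the image of $Q$ under

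$$x=r_jP_jO_i(e_1+\eta y). \tag{4.3}$$

On $C_{ij}$ we have $|\log(\|x\|/r_j)|\le\eta+O(\eta^2)<1/(2m)$, so all the cells are disjoint. Define

$$g(x)=\tfrac12\|x\|^2+r_j^2\eta^2\phi(y)$$

on each cell with $r_j\ge\sigma$, and $g(x)=\frac12\|x\|^2$ elsewhere. These cells form a locally finite family, so $g$ is smooth. Moreover

$$\|\nabla g(x)-x\|\le\frac{\kappa\eta}{1-\eta}\|x\|\le\eta\|x\|. \tag{4.4}$$

By (4.4) and Proposition 4.1(i), the function $f=g/(1-\eta)$ belongs to $\mathcal F_n$ for large $m$. Since $\Lambda_f=\Lambda_g$, we may work with paths for $g$.

*The length within one cell.* Let $R=\|z\|\ge1$. For a given cell put

$$s_j=1-r_j/R,\qquad\theta=(P_jO_i)^Tz/R,\qquad\zeta=\theta'/\eta.$$

Let $X_{ij}(z)=w(s_j,\zeta)$ if $\theta_1>0$, and $X_{ij}(z)=0$ otherwise. We show that every path from $z$ has length at least $r_j\eta X_{ij}(z)$ within $C_{ij}$.

Suppose $X_{ij}(z)>0$. Then $\sigma R\le r_j\le(1-\sigma)R$, $\zeta\in U$ and $\theta_1=1-O(\eta^2)$. In particular $r_j\ge\sigma$. Also $r_jz/R\in C_{ij}$, so for each $j$ at most one $X_{ij}(z)$ is positive.

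Use (4.3) as coordinates on all of $R^n$. We have $y_1>1$ at $z$ and $y_1<-1$ at $0$. Each path therefore contains an arc from $y_1=1$ to $y_1=-1$ on which $|y_1|\le1$. Set

$$E=\frac{(P_jO_i)^T(\nabla g(x)-x)}{r_j\eta},\qquad\tau=\frac{(1-s)R}{r_j}\le\frac1\sigma.$$

The homotopy equation $x+s(\nabla g(x)-x)=(1-s)z$ becomes

$$e_1+\eta(y+sE)=\tau\theta. \tag{4.5}$$

By (4.4), its solutions satisfy $(1-\eta)\|x\|\le\tau r_j$ and hence $\|E\|\le\kappa\tau/(1-\eta)^2$.

On our arc, the first component of (4.5) now gives $\tau=1+O(\eta)$. It follows that $s=s_j+O(\eta)$ and $\|E\|\le\kappa+O(\eta)$. The other components give

$$(y+sE)'=\zeta+O(\eta),$$

so $\|y'\|_\infty\le1-\kappa+O(\eta)<1$. Thus the arc lies in $C_{ij}$, where $E=\nabla\phi(y)$, and it satisfies $\|G_{s_j}(y)-\zeta\|=O(\eta)\le\rho$. Its length is at least $r_j\eta\,\Gamma_\rho(s_j,\zeta)\ge r_j\eta X_{ij}(z)$.

Summing over the disjoint cells, we obtain

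$$\frac{\Lambda_f(z)}{\|z\|}\ge S(z):=\eta\sum_{j\in\mathbb Z}(1-s_j)\sum_{i=1}^kX_{ij}(z). \tag{4.6}$$

*The choice of the $P_j$.* Multiplying $z$ by $\exp(1)$ leaves $S$ unchanged, so it suffices to bound $S$ on the annulus $1\le\|z\|\le\exp(1)$. Choose $P_0,\dots,P_{m-1}$ independently from the Haar distribution.

Each $\theta$ is then uniform on the sphere, whose area element on $\theta_1>0$ is at least $d\theta'=\eta^{n-1}d\zeta$. By (4.2),

$$\mathbb E\sum_iX_{ij}(z)\ge(1-o(1))\,2^{1-n}\int w(s_j,\zeta)\,d\zeta.$$

Also $s_{j-1}-s_j\le(1-s_j)/m=2(1+\kappa)\eta(1-s_j)$. Comparison with a Riemann sum gives

$$\mathbb E\,S(z)\ge\frac{2^{-n}}{1+\kappa}\iint w-o(1)\ge(1-2\epsilon)J-o(1).$$

Only indices with $\sigma\le r_j\le\exp(1)$ contribute, and there are $O(1)$ of these in each residue class modulo $m$. Hence $S(z)$ is a sum of $m$ independent variables with values in $[0,C/m]$, for some constant $C$. By Hoeffding's inequality [11], such a sum falls more than $t$ below its mean with probability at most $\exp(-2mt^2/C^2)$.

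Take $t=\epsilon J$ and an $m^{-2}$-net of the annulus with $O(m^{2n})$ points. For large $m$, some choice of the $P_j$ gives $S\ge(1-3\epsilon)J-o(1)$ at every point of the net.

Finally, each $X_{ij}$ is $O(m)$-Lipschitz on the annulus. At any two points only $O(m)$ terms of (4.6) are nonzero, and each carries the factor $\eta$. So $S$ is $O(m)$-Lipschitz, and the bound extends to the whole annulus with a further loss of $O(1/m)$. The theorem follows from the choice of $\epsilon$. □

**Corollary 4.4.** *Let $A_n$ be the supremum over $f\in\mathcal F_n$ of the mean of $\Lambda_f$ on the unit ball. Then*

$$\frac{n}{n+1}\cdot\frac{\ell}{1+\ell}\,T_n\le A_n\le\frac{L\beta}{\ell}\,T_n.$$

*In particular, $A_n=\Theta(\beta^n/n)$ for fixed $\ell$ and $L$.*

*Proof.* The upper bound is Theorem 3.2. If $f$ is the function of Theorem 4.3, then $r^2f(x/r)$ lies in $\mathcal F_n$ and satisfies the same lower bound for $\|z\|\ge r$. Let $r\downarrow0$, and note that the mean of $\|z\|$ on the unit ball is $n/(n+1)$. □

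*Remark.* By (4.4), the function of Theorem 4.3 satisfies $\|F(x)-x\|\le2\eta\|x\|/(1-\eta)$, with $\eta$ as small as we please. One step of (1.2) with $\lambda_0=0$ and $\alpha_0=1$ therefore reduces the error by any factor prescribed in advance. The iteration can be very fast even when the path from which it was derived has the greatest possible order of mean length.

## 5. Discussion of approximate path following and a bound on the number of steps

A numerical method could ignore the oscillations of Section 4, which are tiny and require large third derivatives. We show next that neither a small fixed tolerance nor a third derivative bound removes the exponential cost. As in the example of Klee and Minty [12], each sweep of one coordinate will force several sweeps of another.

**Theorem 5.1.** *Let $K$ be a positive integer. There are $C,\epsilon>0$, depending only on $\ell,L,K$, and for each $n\ge2$ a function $f\in\mathcal F_n$ with $C$-Lipschitz Hessian, having the following property. Suppose that*

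$$z_1\ge C\sqrt n,\qquad|z_i|\le1\quad(i=2,\dots,n).$$

*Then every continuous curve in $[0,1]\times R^n$ from $(0,z)$ to the hyperplane $s=1$ on which $\|H\|_\infty\le\epsilon$ has length at least $\sqrt n\,(2K)^{n-1}$. If the curve is a polygon, it has at least $(2K)^{n-1}$ segments.*

*Proof.* Here all constants are independent of $n$. Let $\mu=(1+L)/2$, and choose smooth functions of one variable as follows.

1. The function $q$ is even, $q'$ has compact support, $q''=-\mu$ on $[-2,2]$, and $-\mu\le q''\le(L-\mu)/2$. Then $h(t)=\mu t+q'(t)$ is odd, nondecreasing and zero on $[-2,2]$. Fix $D>2$ with $h(D)\ge1$.
2. The function $p$ is odd and nondecreasing, $p'=1$ on $[-D,D]$, and $p'$ has compact support. Let $\bar p=\max|p|$.
3. The function $c$ is odd and nondecreasing, with $c=0$ on $[-1,1]$ and $c=2$ on $[2,\infty)$.
4. The function $\chi$ has values in $[0,1]$, equals $1$ on $[-2,2]$, and vanishes outside $[-3,3]$.

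For $A\ge1$ and $0<\epsilon\le1/4$, put $y_1=x_1/(A\sqrt n)-4$ and $y_i=x_i$ for $i\ge2$. Define

$$f(x)=\frac\mu2\|x\|^2+\chi(y_1)\sum_{i=2}^n\Big\{q(y_i)+2\epsilon\Big[\frac{\sin\pi Ky_i}{\pi K}-c(y_{i-1})p(y_i)-\bar p\,y_1c(y_i)\Big]\Big\}.$$

Each summand, including the factor $\chi$, has bounded derivatives in $y$ through order three. For a unit vector $\xi$ and $r\le3$, the $r$th derivative of $f-\frac\mu2\|x\|^2$ along $\xi$ is therefore bounded by a constant times

$$\sum_{i=2}^n\Big(\frac{|\xi_1|}{A\sqrt n}+|\xi_{i-1}|+|\xi_i|\Big)^r.$$

For $r=3$ this is $O(1)$, which by polarization gives the Lipschitz bound on the Hessian. For $r=1$ it is $O(\sqrt n)$. Since $F(x)=\mu x$ unless $x_1\ge A\sqrt n$, we get $x^TF(x)\ge(\mu-O(1/A))\|x\|^2$.

For $r=2$, the terms involving a derivative in $x_1$ contribute $O(1/A)$. Thus, in operator norm,

$$F_x=\mu I+\chi(y_1)\operatorname{diag}(0,q''(y_2),\dots,q''(y_n))+O(\epsilon+1/A).$$

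The explicit part has eigenvalues in $[0,(\mu+L)/2]$. We may therefore fix $A$ large and $\epsilon$ small so that $f\in\mathcal F_n$ for all $n$.

Take $C>6A$ and a curve as in the statement. It starts with $y_1>2$. At its end $\|x\|\le\|F(x)\|\le\epsilon\sqrt n$, so $y_1<-2$. Restrict attention to an arc from $y_1=2$ to $y_1=-2$ on which $|y_1|\le2$.

On this arc $|F_1|=O(\sqrt n)$ and $z_1-x_1\ge(C-6A)\sqrt n$. For $C$ sufficiently large, the condition $|H_1|\le\epsilon$ therefore forces $1-s\le\epsilon/4$. For $i\ge2$ it follows that

$$y_i\le2\ \Rightarrow\ F_i>-2\epsilon,\qquad\quad y_i\ge-2\ \Rightarrow\ F_i<2\epsilon. \tag{5.1}$$

Indeed, failure of the first implication would give $H_i\le3(1-s)-2\epsilon s\le-9\epsilon/8$, and the second is symmetric. With $y_{n+1}=0$, we also have on the arc

$$F_i=h(y_i)+2\epsilon\big[\cos\pi Ky_i-c(y_{i-1})p'(y_i)-c'(y_i)\big(p(y_{i+1})+\bar p\,y_1\big)\big]. \tag{5.2}$$

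Consider the first point of the arc, where $y_1=2$, and suppose that $y_{i-1}\ge2$ but $y_i\le2$. Then $h(y_i)\le0$, and the term containing $c'$ contributes a nonpositive amount to (5.2). If $y_i\ge-D$, we get $F_i\le2\epsilon(1-2)=-2\epsilon$. If $y_i<-D$, we get $F_i\le-1+2\epsilon\le-2\epsilon$. Both contradict (5.1). By induction, $y_n>2$ at the first point. The same argument with signs reversed gives $y_n<-2$ at the last point. Hence $y_n$ crosses $[-1,1]$.

Next suppose that $y_i=j/K$ at some point of the arc, where $i\ge2$ and $j$ is an integer with $|j|\le K$. Then (5.2) reduces to

$$F_i=2\epsilon\,[(-1)^j-c(y_{i-1})].$$

By (5.1), $|F_i|<2\epsilon$. Therefore $y_{i-1}>1$ if $j$ is even, and $y_{i-1}<-1$ if $j$ is odd.

During a crossing of $[-1,1]$ in either direction, $y_i$ first reaches the $2K+1$ values $j/K$ in order. Between consecutive such times, $y_{i-1}$ crosses $[-1,1]$. By induction, $y_1$ crosses $[-1,1]$ on at least $(2K)^{n-1}$ parameter intervals with disjoint interiors.

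Each crossing changes $x_1$ by at least $2A\sqrt n$, which proves the length bound. The truncation of $y_1$ to $[-1,1]$ has total variation at least $2(2K)^{n-1}$ on the curve, and at most $2$ on any segment. This proves the bound for polygons. □

The theorem applies to any scheme whose successive points can be joined within the stated tolerance, however those points are computed. Its base $2K$ can exceed $\beta$. This is consistent with Theorem 3.2, because the starting points concerned occupy an exponentially small fraction of any ball about the origin. We have not determined whether the base $\beta$ in Corollary 4.4 remains sharp when the Hessian is required to have a Lipschitz constant independent of $n$.
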